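# Closing the Variational Gap with Model Symmetries: Asymptotically Exact Gaussian Posteriors for Bayesian Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The posterior of a Bayesian neural network is unchanged when hidden neurons are relabeled. Gelberg et al. (2024) proved that averaging a non-invariant variational distribution over these permutations strictly reduces its KL divergence to the posterior. We show that in wide networks this operation can remove the whole divergence. For regression on a fixed dataset, at any depth and with any nonconstant Lipschitz activation, the best symmetrized Gaussian approaches the exact weight posterior in KL divergence at a polynomial rate in the width. The best unsymmetrized Gaussian stays bounded away from it. For a broad class of likelihoods, including softmax, any fixed accuracy is reached with a number of Gaussian components independent of the width. With one hidden layer, a single component suffices exactly when the log-likelihood is quadratic. Finally, we give a lower bound on the symmetrized ELBO whose Monte Carlo samples take polynomial time and whose optimum comes arbitrarily close to the log evidence.

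## 1. Introduction

Bayesian neural networks (BNNs) express uncertainty through a posterior over their weights. Variational inference (VI) replaces this posterior by a simpler distribution, usually a Gaussian, fitted by maximizing the evidence lower bound (ELBO) (Blundell et al., 2015). The posterior is invariant under a large group $G$ of neuron permutations, while the fitted Gaussian need not be.

Gelberg et al. (2024) address this mismatch by replacing the variational distribution $q$ with its average $q^G$ over $G$. Their main result (Theorem 4.1 and Corollary 4.2 there) compares the two ELBOs:

$$\mathcal L^G(q)=\mathcal L(q)+I(g;\omega)\ \ge\ \mathcal L(q).\tag{1}$$

Here $I(g;\omega)$ is the mutual information between a uniform permutation and the permuted weights. The inequality is strict unless $q$ is invariant. This leaves open how large the gain is and how much error remains.

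We answer both questions for Gaussian $q$ in wide regression networks. At the optimum, the remaining error tends to zero, so the gain accounts for asymptotically all of the error of $q$.

The reason is a property of the prior. Up to a permutation of the neurons, a draw from the prior is almost indistinguishable from a draw from a certain Gaussian that is *narrow* in the directions relevant to the data. Under this Gaussian, the training outputs are nearly linear in a latent Gaussian variable. Conditioning on regression data therefore nearly preserves Gaussianity.

**Contributions.** (1) We show that unsymmetrized Gaussian VI keeps a positive KL gap in wide regression networks, even with full covariance. (2) We prove that symmetrization closes this gap at a polynomial rate, at every depth. (3) We treat general likelihoods with boundedly many components, and determine when one component suffices in a shallow network. (4) We construct a tractable lower bound on $\mathcal L^G$ that retains exactness up to any prescribed error.

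**Related work.** Symmetrized variational families appear in Moore (2016). Kurle et al. (2022) identify the resulting ELBO gain as a KL divergence, and recover the exact posterior of a linear model by averaging over continuous translations. We treat nonlinear networks and use only the finite permutation group. Kobialka et al. (2026) and Rügamer (2026) study how symmetry and overparametrization shape the exact posterior.

For wide networks with odd activations, Coker et al. (2022) show that mean-field predictions revert to the prior, whereas exact predictions converge to those of a Gaussian process posterior (Hron et al., 2020). Hron et al. (2022) make the weight posterior asymptotically Gaussian through a nonlinear, data-dependent change of variables. Our Gaussian lives in the original coordinates. We know of no earlier exactness theorem for permutation-symmetrized Gaussians.

Our proofs use the permanent method of Han & Niles-Weed (2024), developed further by Liang & Han (2025), which bounds the divergence between a shuffled independent sample and an i.i.d. one. Our addition is a low-rank Gaussian correlation that makes this divergence vanish even for narrow components. We also borrow the idea of hiding a few samples among many identically distributed ones from the privacy blanket of Balle et al. (2019).

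## 2. Preliminaries

**Notation.** We write $|\cdot|$ for Euclidean and Frobenius norms, $\gamma$ for the standard Gaussian on $\mathbb R^m$, and $\log_\pm$ for the positive and negative parts of the logarithm. Distributions are identified with their densities. Constants $c,C>0$ may depend on the data, likelihood, activation and depth, but never on the hidden widths.

**Networks.** Fix a depth $L\ge2$, an output dimension $d_L$, inputs $X\in\mathbb R^{d_0\times N}$, and a nonconstant Lipschitz activation $\sigma$. The hidden widths are $d_1,\dots,d_{L-1}$, and $n$ is their minimum. For $A\in\mathbb R^{d\times N}$, let $[A]$ be $d^{-1/2}A$ with a row of ones appended. The weights are $\omega=(W_1,\dots,W_L)$, where $W_l\in\mathbb R^{d_l\times(d_{l-1}+1)}$. The training outputs $F$ are given by

$$H_0=[X],\qquad H_l=[\sigma(W_lH_{l-1})],\qquad F=W_LH_{L-1}.$$

The prior $p$ is standard Gaussian. This is the usual model with weight variance $1/\text{fan-in}$ and unit bias variance.

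**Likelihoods.** We write the likelihood of the targets $Y$ as $\Lambda(F)$. Throughout, $\Lambda$ is positive and bounded, and

$$|\log\Lambda(F)-\log\Lambda(F')|\le C(1+|F|+|F'|)\,|F-F'|.\tag{2}$$

Examples include softmax classification and *Gaussian regression*, where $\Lambda(F)\propto e^{-|F-Y|^2/2\varsigma^2}$. We call $\Lambda$ *log-quadratic* if $\log\Lambda$ is a polynomial of degree at most two. The evidence is $\mathcal E=\mathbb E_p\Lambda(F)$, and the posterior is $p_{\mathcal D}=\Lambda(F)p/\mathcal E$.

**Permutation symmetries.** An element $(\tau_l)_l$ of $G=S_{d_1}\times\dots\times S_{d_{L-1}}$ applies $\tau_l$ to the rows of $W_l$ and to the first $d_l$ columns of $W_{l+1}$. This preserves the prior and the network function. The symmetrization of $q$ is $q^G=|G|^{-1}\sum_g g_\#q$.

We divide the weights into *blocks*: $B_l=W_l$ for $l\le L-2$, and $B_{L-1}=(W_{L-1},W_L)$. The $i$-th *row* of the last block is the pair $(w_i,a_i)$ of incoming and outgoing weights of neuron $i$. That block also contains the output bias $b$.

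**Variational gaps.** The ELBO is $\mathcal L(q)=\mathbb E_q\log\Lambda(F)-\mathrm{KL}(q\|p)$, and $\mathcal L^G(q)=\mathcal L(q^G)$. Let $\mathcal G_M$ be the set of mixtures of at most $M$ nondegenerate Gaussians. Define

$$\mathrm{Gap}=\inf_{q\in\mathcal G_1}\mathrm{KL}(q\|p_{\mathcal D}),\qquad \mathrm{Gap}^G_M=\inf_{q\in\mathcal G_M}\mathrm{KL}(q^G\|p_{\mathcal D})=\log\mathcal E-\sup_{q\in\mathcal G_M}\mathcal L^G(q).$$

In this notation, (1) gives $\mathrm{Gap}^G_1\le\mathrm{Gap}$.

**Probabilistic tools.** Besides standard inequalities, we use three published results.

- **(T1)** (Zhai, 2018, Theorem 1.1.) A sum of $k$ i.i.d. centered vectors in $\mathbb R^d$, each of norm at most $\beta$, is within Wasserstein-2 distance $5\sqrt d\,\beta(1+\log k)$ of the centered Gaussian with the same covariance.
- **(T2)** (Chatterjee, 2009, Theorem 2.2.) Let $\Psi$ be a $C^2$ function of a standard Gaussian vector, with finite fourth moment and variance $v>0$. Its total variation distance from $\mathcal N(\mathbb E\Psi,v)$ is at most $2\sqrt5\,v^{-1}(\mathbb E|\nabla\Psi|^4)^{1/4}(\mathbb E\|\nabla^2\Psi\|_{\rm op}^4)^{1/4}$.
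- **(T3)** A tight sequence of polynomials of degree at most two in jointly Gaussian variables is bounded in every $L^r$, $r<\infty$. This follows from hypercontractivity and the Paley–Zygmund inequality (Janson, 1997, Chapters 5–6).

## 3. Persistence of the Gap for Unimodal VI Approximations

Without symmetrization, neither width nor a full covariance matrix makes Gaussian VI exact.

**Theorem 3.1.** *In Gaussian regression with $N\ge1$ observations, $\liminf_{n\to\infty}\mathrm{Gap}>0$.*

The proof is in Appendix A. The log ratio of two Gaussian densities is quadratic in the weights, and we show that the log-likelihood stays a fixed distance from every quadratic.

## 4. Exactness of the Symmetrized Variational Posterior

**Size of the symmetrized gap.** For $L=2$, let $\mathcal S$ be the linear span of all possible values of $F$. It is spanned by the matrices $a\,\sigma(w^\top H_0)$ and $b\mathbf 1^\top$, so it does not depend on the width. Our main result is the following.

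**Theorem 4.1.** *There is an absolute constant $c_0>0$ for which the following hold.*

1. *If $\Lambda$ is log-quadratic, then at every depth and for all large $n$,*
$$\mathrm{Gap}^G_1\le C\,n^{-c_0/(N+d_L)}.$$
2. *For every $\Lambda$ and every depth, $\lim_{M\to\infty}\limsup_{n\to\infty}\mathrm{Gap}^G_M=0$.*
3. *Let $L=2$. If the restriction of $\Lambda$ to $\mathcal S$ is log-quadratic, then $\mathrm{Gap}^G_1\to0$. Otherwise, $\liminf_n\mathrm{Gap}^G_1>0$.*

Appendix D proves parts 1 and 2, and Appendix E proves part 3. The softmax log-likelihood is not quadratic on the matrices $b\mathbf 1^\top$. Part 3 therefore shows that mixtures cannot be dropped from part 2.

**Corollary 4.2.** *In Gaussian regression, let $q_n\in\mathcal G_1$ maximize $\mathcal L^G$ up to an error $\varepsilon_n\to0$. The laws of the entire network function under $q_n$ and under $p_{\mathcal D}$ are within total variation distance $(Cn^{-c}+\varepsilon_n)^{1/2}$. Moreover, the gain in (1) satisfies*

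$$\frac{I(g;\omega)}{\mathrm{KL}(q_n\|p_{\mathcal D})}\longrightarrow1.$$

*Proof.* Theorem 4.1 gives $\mathrm{KL}(q_n^G\|p_{\mathcal D})\le Cn^{-c}+\varepsilon_n$. The network function has the same law under $q_n$ and $q_n^G$, so Pinsker's inequality gives the first claim. By (1), the displayed ratio equals $1-\mathrm{KL}(q_n^G\|p_{\mathcal D})/\mathrm{KL}(q_n\|p_{\mathcal D})$. Theorem 3.1 bounds the denominator below. ∎

**Structure of the approximating Gaussian.** The central step concerns one layer of $n$ neurons with $m$ parameters each.

**Proposition 4.3.** *There is an absolute constant $c_1>0$ with the following property. Fix $m$, let $n\ge n_0(m)$, and let $n^{-c_1/m}\le s\le1/10$. There exist a centered Gaussian vector $Z$ of dimension at most $n^{1/1000}$ and a random $u=(u_1,\dots,u_n)$ such that, given $Z$, the $u_i$ are independent with laws $\mathcal N(\mu_i(Z),v_iI_m)$. The maps $\mu_i$ are affine, and the $v_i\in[s^2,1]$ are deterministic.*

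*Let $R_z$ be the density, relative to $\gamma^{\otimes n}$, of a uniformly shuffled copy of $u$ given $Z=z$. Put $R=\mathbb E_ZR_Z$. Then, with $C=C(m)$:*

*(a) $\mathbb E\log_+^2R(u)\le s^2$ and $\mathbb E\log_+^2R_Z(u)\le Cs^{-C}$.*

*(b) $\mathbb E|u-\mathbb Eu|^2\le Csn$ and $\mathbb E|u|^2\le Cn$.*

*(c) If $\phi$ is locally Lipschitz, $\mathbb E_\gamma\phi=0$ and $|\nabla\phi(x)|\le1+|x|$ a.e., then some linear functional $\lambda_\phi$ satisfies $\mathbb E\lambda_\phi(Z)^2\le C$ and*

$$\mathbb E\Big|n^{-1/2}\sum_i\phi(u_i)-\lambda_\phi(Z)\Big|^2\le Cs.$$

The proof occupies Appendices B and C. Part (a) puts the shuffled law within KL divergence $s$ of the prior, although by (b) a typical neuron barely moves. We pin most neurons near fixed positions, which suppresses the sampling fluctuations of the empirical measure. We then restore those fluctuations through small correlated displacements of about $n^{3/4}$ neurons.

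**Estimating the symmetrized ELBO.** The $K$-sample bound of Gelberg et al. (2024, Theorem 4.3) is at most $\mathcal L(q)+\log K$, as one sees by discarding the $K-1$ permuted terms in it. For small $s$, part (b) forces $\mathrm{KL}(q\|p)\ge cn$. That bound would therefore need exponentially many samples to certify our posteriors. We instead sum over permutations one layer at a time and sample the latent variable.

Let $\mathcal F_M\subset\mathcal G_M$ consist of distributions with independent blocks of the following form. Block $l$ has a latent vector $Z_l$. Given $Z_l$, its rows (and $b$, in the last block) are independent nondegenerate Gaussians with fixed covariances and means affine in $Z_l$. The last latent is a mixture of at most $M$ Gaussians, and the others are Gaussian.

Write $q_{l,i}(\cdot\mid z)$ for the conditional density of row $i$. After the rows are shuffled, the conditional density of the block relative to its prior is a permanent:

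$$R_l(B\mid z)=\frac1{d_l!}\operatorname{per}\left[\frac{q_{l,i}(\mathrm{row}_jB\mid z)}{p(\mathrm{row}_jB)}\right]_{i,j}.$$

In the last block, this is multiplied by $q(b\mid z)/p(b)$. Define

$$\mathcal J^K(q)=\mathbb E_q\log\Lambda(F)-\sum_{l=1}^{L-1}\mathbb E\log\Big(\frac1K\sum_{k=1}^KR_l(B_l\mid Z_l^{(k)})\Big),$$

where $Z_l^{(1)}$ generated $B_l$ and the other $Z_l^{(k)}$ are independent copies. This treatment of the latent variable comes from semi-implicit VI (Yin & Zhou, 2018; Molchanov et al., 2019).

**Theorem 4.4.** *Every $q\in\mathcal F_M$ satisfies $\mathcal J^K(q)\le\mathcal L^G(q)$. For each $\varepsilon>0$ there are $K$ and $M$, independent of the widths, such that for all large $n$,*

$$\sup_{q\in\mathcal F_M}\mathcal J^K(q)\ge\log\mathcal E-\varepsilon.$$

*If $\Lambda$ is log-quadratic, one can take $M=1$.*

The proof is in Appendix F. Jerrum et al. (2004) approximate the permanent of a nonnegative matrix within a factor $e^{\pm\eta}$, with failure probability $\delta$, in time polynomial in the input size, $1/\eta$ and $\log(1/\delta)$. One Monte Carlo sample of $\mathcal J^K$ uses $K(L-1)$ permanents. It can therefore be evaluated to inverse-polynomial additive accuracy in randomized polynomial time.

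## 5. Conclusion

For wide regression networks, the strict improvement of Gelberg et al. (2024) strengthens to asymptotic exactness: one Gaussian and its permuted copies capture the full weight posterior. For other likelihoods, boundedly many such orbits reach any fixed accuracy.

**Limitations.** The dataset and depth are fixed as the width grows, and the exponent in our rate is small. Our Gaussians have correlated weights, so the results do not assert exactness of symmetrized mean-field VI. We analyze the optimum of the objective, without proving that gradient ascent finds it. We report no experiments.

**Future directions.** It remains to find the optimal rate, to let $N$ grow with the width, and to decide whether the converse in Theorem 4.1(3) holds at every depth.

## A. The Unsymmetrized Gap

*Proof of Theorem 3.1.* All expectations here are under $p$. Since $\sigma$ grows at most linearly, induction over the layers gives $\mathbb E|H_l|^8\le C$ and $\mathbb E|F|^8\le C$. Hence $c\le\mathcal E\le C$ by Jensen's inequality, and $\log(p_{\mathcal D}/p)$ is bounded in $L^4$.

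Suppose that Gaussians $q_n$ satisfy $\mathrm{KL}(q_n\|p_{\mathcal D})\to0$ along a sequence with $n\to\infty$. By Pinsker's inequality, $q_n/p-p_{\mathcal D}/p\to0$ in $L^1$. Since $\log(p_{\mathcal D}/p)$ is tight,

$$\log(q_n/p)-\log(p_{\mathcal D}/p)\to0\quad\text{in probability}.$$

The quadratics $\log(q_n/p)$ are thus tight, and bounded in $L^4$ by (T3). The convergence therefore holds in $L^2$. Consequently, the $L^2$ distance from $|F-Y|^2$ to the polynomials of degree at most two in $\omega$ tends to zero.

We now bound this distance below. Put $d=d_{L-1}$ and $h_i=\sigma(w_i^\top H_{L-2})\in\mathbb R^N$, and let

$$T=\frac1d\sum_{i\ne j}a_{i1}a_{j1}\big(h_i\cdot h_j-\mathbb E[h_i\cdot h_j]\big).$$

The only monomial of degree at most two that is odd in both $a_{i1}$ and $a_{j1}$ is their product. Because the bracket is centered, $T$ is orthogonal to every polynomial of degree at most two. The same parity argument gives

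$$\mathbb E\big[T\,|F-Y|^2\big]=\mathbb ET^2=\frac{2(d-1)}d\operatorname{Var}(h_1\cdot h_2).$$

The squared distance is therefore at least this quantity.

Given $H_{L-2}$, the vectors $h_1,h_2$ are i.i.d., so the conditional variance of $h_1\cdot h_2$ is at least the squared Frobenius norm of their conditional covariance. One entry of that covariance is $\operatorname{Var}_\zeta\sigma(r\zeta)$, where $\zeta\sim\mathcal N(0,1)$ and $r$ is the norm of the first column of $H_{L-2}$. This is a positive continuous function of $r>0$. Since $1\le r\le C$ with probability at least $1/2$, we obtain $\operatorname{Var}(h_1\cdot h_2)\ge c$, a contradiction. ∎

## B. Two Estimates for Permutation Mixtures

The *shuffle* of a list of distributions is the law obtained by drawing independently from each and permuting the results uniformly. The *deviation* of $P$ from a reference probability $\nu$ is the mean-zero function $dP/d\nu-1$.

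The first lemma adapts the permanent bound of Han & Niles-Weed (2024) to an arbitrary reference measure.

**Lemma B.1.** *Let $P_1,\dots,P_n$ have deviations $k_i\in L^2(\nu)$, and let $R$ be the density of their shuffle relative to $\nu^{\otimes n}$. Put $\bar k=\frac1n\sum_ik_i$ and $A=\frac1n\sum_ik_i\otimes k_i$. If $\|A\|_{\rm op}<1$, then*

$$\log\|R\|_{L^2}^2\le\frac{n\|\bar k\|^2+\operatorname{tr}A}{1-\|A\|_{\rm op}}.$$

*Proof.* Let $Q_{ij}=1+\langle k_i,k_j\rangle$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $Q/n$. Expanding the square gives $\|R\|^2=\operatorname{per}(Q)/n!$.

Let $\xi$ be a circular complex Gaussian vector with covariance $Q$. Then $\frac1n\sum_i|\xi_i|^2$ has the law of $\sum_j\lambda_jE_j$, with $E_j$ independent standard exponentials. Wick's formula and the AM–GM inequality give

$$\|R\|^2=\frac{\mathbb E\prod_i|\xi_i|^2}{n!}\le\frac{\mathbb E(\sum_j\lambda_jE_j)^n}{n!}=\sum_{r_1+\dots+r_n=n}\prod_j\lambda_j^{r_j}.$$

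The matrix $Q/n$ is the sum of a rank-one projection and a positive semidefinite matrix with the same nonzero spectrum as $A$. Thus $\lambda_1\ge1$, $\lambda_2\le\|A\|_{\rm op}$ and $\sum_{j\ge2}\lambda_j\le\operatorname{tr}A$. In particular,

$$\|R\|^2\le\lambda_1^n\prod_{j\ge2}(1-\lambda_j)^{-1}.$$

Taking the supremum over scalars $x$ and mean-zero $h$ with $x^2+\|h\|^2=1$,

$$\lambda_1=\sup\frac1n\sum_i(x+\langle k_i,h\rangle)^2\le\sup_h\big(1+2\|\bar k\|\|h\|-(1-\|A\|_{\rm op})\|h\|^2\big)\le1+\frac{\|\bar k\|^2}{1-\|A\|_{\rm op}}.$$

Take logarithms and use $-\log(1-x)\le x/(1-x)$. ∎

**Lemma B.2.** *Consider two lists of equal length, with deviations $k_i,k_i'\in L^2(\gamma)$, each containing at least $n_\gamma$ copies of $\gamma$. Cancel the entries other than $\gamma$ that they share, with multiplicity. Let $D$ be the sum of the squared norms of all remaining deviations in both lists. The two shuffles satisfy*

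$$\mathrm{TV}\le n_\gamma^{-1/2}\Big(\Big\|\sum_ik_i-\sum_ik_i'\Big\|+2\sqrt D\Big).$$

*Proof.* Appending independent draws from the cancelled entries and reshuffling is a Markov kernel. It therefore suffices to compare the reduced lists. Let $r$ be their length, and let $\bar P,\bar P'\ge(n_\gamma/r)\gamma$ be their averages. We may assume $D\le n_\gamma/2$, since otherwise the bound exceeds one.

Apply Lemma B.1 to the first list with $\nu=\bar P$. The mean deviation vanishes, and

$$\operatorname{tr}A=\frac1r\int\frac{\sum_i(P_i-\bar P)^2}{\bar P}\le\frac1{n_\gamma}\int\frac{\sum_i(P_i-\gamma)^2}{\gamma}\le\frac D{n_\gamma}.$$

Since $\mathrm{KL}\le\log\|R\|^2$, Pinsker's inequality puts this shuffle within $\sqrt{D/n_\gamma}$ of $\bar P^{\otimes r}$. The same holds for the second list. Finally,

$$\mathrm{KL}(\bar P^{\otimes r}\|\bar P'^{\otimes r})\le r\int\frac{(\bar P-\bar P')^2}{\bar P'}\le\frac1{n_\gamma}\Big\|\sum_ik_i-\sum_ik_i'\Big\|^2.$$

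Pinsker's inequality and the triangle inequality complete the proof. ∎

## C. The Prior as a Shuffled Narrow Gaussian

*Proof of Proposition 4.3.* In this appendix, $C$ depends only on $m$, and $\|\cdot\|$ is the $L^2(\gamma)$ norm. We write $\tilde O(x)$ for a quantity at most $C(s^{-1}\log n)^{C_0m}x$, with $C_0$ absolute. The notation is used finitely many times. We can thus choose $c_1$ so that all these prefactors, and $1/s$, are at most $n^{1/10000}$ for $n\ge n_0(m)$.

Let $\varphi_v$ be the density of $\mathcal N(0,vI_m)$. Completing the square gives, for $0<v\le1$,

$$\|\varphi_v(\cdot-y)/\gamma\|^2=(v(2-v))^{-m/2}e^{|y|^2/(2-v)}.\tag{3}$$

**Step 1: a discrete decomposition of $\gamma$.** Put $\delta=s/\log n$. For $v,v'\ge s^2$, uniformly in $x$ and $x_0$,

$$\delta^m\sum_{y\in\delta\mathbb Z^m}\varphi_v(y-x_0)\varphi_{v'}(x-y)=(1+O(n^{-3}))\,\varphi_{v+v'}(x-x_0).\tag{4}$$

Indeed, the summand is $\varphi_{v+v'}(x-x_0)$ times a Gaussian density in $y$ of variance at least $s^2/2$. Poisson summation bounds the relative error by $\sum_{j\in\mathbb Z^m\setminus0}e^{-\pi^2|j|^2\log^2n}$.

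Expand $\gamma$ by (4) with $v=v'=1/2$. Keep the components whose centers satisfy $|y|^2>4\log(1/s)$, and call them *wide*. Expand every other component again, with $v=1/2-2s^2$ and $v'=2s^2$. Merge the resulting *narrow* components that share a center.

After normalization, we have countably many *types* $P_t=\mathcal N(y_t,v_tI)$, with weights $\alpha_t$ and deviations $k_t$ from $\gamma$, such that

$$\sup_x\Big|\sum_t\alpha_tk_t(x)\Big|\le n^{-2},\qquad\sum_{t\text{ wide}}\alpha_t(1+|y_t|^2)\le Cs^2.\tag{5}$$

The second bound holds because a wide type has weight at most $C\delta^me^{-|y_t|^2}$.

Each lattice point is the center of at most two types. The inequality $|y-y'|^2\ge0.9|y|^2-9|y'|^2$ and formula (3) give

$$\alpha_t\le C\delta^ms^{-36}e^{-0.9|y_t|^2},\qquad 1+\|k_t\|^2\le s^{-m}e^{2|y_t|^2/3}.$$

Let $\mathcal T=\{t:|y_t|^2\le\frac1{20}\log n\}$, so $|\mathcal T|=\tilde O(1)$. Since $0.9\cdot\frac25>\frac13$ and $0.9-\frac23>\frac15$, summing over the lattice yields

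$$\sum_t\alpha_t\|k_t\|^2\le Cs^{-36-m},\qquad\sum_t\alpha_t^{2/5}(1+\|k_t\|)=\tilde O(1),\qquad\sum_{t\notin\mathcal T}\alpha_t\|k_t\|^2=\tilde O(n^{-1/100}).\tag{6}$$

**Step 2: imitating type counts by displacements.** Put $r=\sqrt{1-s^2}$, and let $e_\theta$ be the deviation of $\mathcal N(r\theta,s^2I)$. For $\theta\sim\gamma$ we have $\mathbb Ee_\theta=0$. With derivatives taken in $\theta$, define

$$E(\theta)=\sup_{|\theta'-\theta|\le s}\ \sum_{j=0}^2\|\nabla^je_{\theta'}\|.$$

The first two derivatives multiply $1+e_\theta(x)$ by factors of size at most $Cs^{-4}(1+|x|^2+|\theta|^2)$. Also, $(1+e_\theta)^2\gamma$ is proportional to a Gaussian with mean $2r\theta/(2-s^2)$ and variance at most one. By (3), for $j\le2$,

$$\|\nabla^je_\theta\|^2\le Cs^{-8-m}(1+|\theta|)^4e^{(1/2-s^2/4)|\theta|^2}.$$

If $|\theta'-\theta|\le s$, then $|\theta'|^2\le(1+s^2/4)|\theta|^2+5$. Thus $E(\theta)^2$ obeys the same bound with $s^2/8$ in place of $s^2/4$, and $\mathbb E_\gamma E^2=\tilde O(1)$.

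For $t\in\mathcal T$, let $h_t$ be the density of $\mathcal N\big(y_t/r,(v_t-s^2)r^{-2}I\big)$ relative to $\gamma$. Then

$$k_t=\mathbb E_\gamma[h_t(\theta)e_\theta],\qquad\sup h_t\le s^{-m}e^{|y_t|^2/(2(1-v_t))}=\tilde O(n^{1/20}).$$

With $\zeta\sim\gamma$ independent of $\theta$, set

$$V_t(\theta)=\int_0^{\pi/2}\mathbb E_\zeta\big[\zeta\,h_t(\theta\cos\beta+\zeta\sin\beta)\big]\,d\beta,\qquad\text{so that}\quad\sup|V_t|=\tilde O(n^{1/20}).$$

Standard Gaussian interpolation gives $\operatorname{Cov}_\gamma(h_t,\psi)=\mathbb E_\gamma[V_t\cdot\nabla\psi]$ for smooth bounded $\psi$ with bounded gradient. To verify it, differentiate $\mathbb E[h_t(\theta)\psi(\theta\cos\beta+\zeta\sin\beta)]$ in $\beta$ and use the rotation invariance of $(\theta,\zeta)$. Taking $\psi(\theta)=e_\theta(x)$ for each $x$ gives

$$k_t=\mathbb E_\gamma[V_t(\theta)\cdot\nabla e_\theta].$$

Let $J=\lceil n^{3/4}\rceil$. Markov's inequality, applied to an i.i.d. sample from $\gamma$, lets us fix points $\theta_1,\dots,\theta_J$ with

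$$\sum_j|\theta_j|^2\le CJ,\qquad\sum_jE(\theta_j)^2=\tilde O(J),\qquad\Big\|\sum_je_{\theta_j}\Big\|=\tilde O(J^{1/2}),$$

$$\sum_{t\in\mathcal T}\Big\|\frac1J\sum_jV_t(\theta_j)\cdot\nabla e_{\theta_j}-k_t\Big\|=\tilde O(n^{1/20}J^{-1/2}).$$

For $z\in\mathbb R^{\mathcal T}$, define

$$\Delta_j(z)=\frac{\sqrt n}J\sum_{t\in\mathcal T}z_tV_t(\theta_j),\qquad\Gamma(z)=\sum_{t\in\mathcal T}z_tk_t.$$

Then $|\Delta_j(z)|=\tilde O(n^{-1/5})|z|$. Call $z$ *good* if $|z|\le\log n$. For good $z$ we have $|\Delta_j|\le s$, so Taylor's formula gives

$$\Big\|\sum_je_{\theta_j+\Delta_j}-\sqrt n\,\Gamma(z)\Big\|=\tilde O\big(J^{1/2}+n^{11/20}J^{-1/2}+Jn^{-2/5}\big)=\tilde O(n^{3/8}).\tag{7}$$

For such $z$ we also have $\sum_j\|e_{\theta_j+\Delta_j}\|^2=\tilde O(n^{3/4})$.

**Step 3: the Gaussian.** Put $n_*=\lfloor(1-2s)n\rfloor$ and $n_t=\lfloor n_*\alpha_t\rfloor$. Let $(n_t')$ be multinomial with $n_*$ trials and probabilities $(\alpha_t)$. Let $Z$ be the centered Gaussian with the covariance of $n^{-1/2}(n_t')_{t\in\mathcal T}$. Given $Z=z$, draw the neurons independently:

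- For each type $t$, there are $n_t$ neurons with law $P_t$.
- For each $j\le J$, one neuron has law $\mathcal N(r(\theta_j+\Delta_j(z)),s^2I)$.
- All remaining neurons have law $\gamma$.

The rounding errors satisfy $0\le n_*\alpha_t-n_t\le\min(1,n\alpha_t)\le(n\alpha_t)^{2/5}$. By (6), the last group therefore contains between $sn$ and $3sn$ neurons. Let $\kappa_i(z)$ be the conditional deviation of neuron $i$. Equations (5)–(7) give

$$\Big\|\sum_i\kappa_i(z)-\sqrt n\,\Gamma(z)\Big\|=\tilde O(n^{2/5})\quad\text{for good }z.\tag{8}$$

For mean-zero $\phi$, Jensen's inequality and (5) give

$$\mathbb E\langle\Gamma(Z),\phi\rangle^2\le\sum_t\alpha_t\langle k_t,\phi\rangle^2\le(1+n^{-2})\|\phi\|^2.\tag{9}$$

By (5) we also have $\sum_t\alpha_t|y_t|^2\le2m$. Hence, for every $z$,

$$\sum_i|\mu_i(z)|^2\le Cn+\tilde O(n^{7/20})|z|^2.\tag{10}$$

Finally, $\mathbb E|Z|^2\le1$, so $\mathbb P(Z\text{ is not good})\le\sqrt2\,e^{-(\log n)^2/4}$. On that event, any quantity bounded by $n^C(1+|Z|)^C$ contributes $O(1/n)$ to an expectation.

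**Step 4: total variation.** Compare our list of neuron laws with the list containing $n_t'$ copies of each $P_t$ and $n-n_*$ copies of $\gamma$. Averaged over $(n_t')$, the shuffle of the latter list is a shuffle of copies of $\sum_t\alpha_tP_t$ and of $\gamma$. By (5), it is within total variation distance $1/n$ of $\gamma^{\otimes n}$.

By (T1), we can couple $(n_t')$ and $Z$ so that

$$\mathbb E\big|(n_t'-n_*\alpha_t)_{t\in\mathcal T}-\sqrt nZ\big|=\tilde O(1).$$

For $t\in\mathcal T$ we have $\|k_t\|=\tilde O(n^{1/60})$. The remainder $\sum_{t\notin\mathcal T}(n_t'-n_*\alpha_t)k_t$ is a centered sum of $n_*$ i.i.d. vectors, with second moment $\tilde O(n^{1-1/100})$ by (6). Together with (5), this gives

$$\mathbb E\Big\|\sum_tn_t'k_t-\sqrt n\,\Gamma(Z)\Big\|=\tilde O(n^{1/2-1/200}).\tag{11}$$

Next,

$$\mathbb E|n_t'-n_t|\le\min(2n\alpha_t,\sqrt{n\alpha_t})+\min(1,n\alpha_t)\le3(n\alpha_t)^{4/5}.$$

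Squaring the middle bound of (6) shows that $\mathbb E\sum_t|n_t'-n_t|\,\|k_t\|^2=\tilde O(n^{4/5})$. Thus the quantity $D$ of Lemma B.2 satisfies $\mathbb E[D;\,Z\text{ good}]=\tilde O(n^{4/5})$.

Apply that lemma conditionally, with $n_\gamma\ge sn$, and use (8), (11) and convexity of total variation. The unconditional shuffled law of $u$ satisfies

$$\tau:=\mathrm{TV}(R\gamma^{\otimes n},\gamma^{\otimes n})=\tilde O(n^{-1/200}).$$

**Step 5: proof of (a).** For good $z$, let $A=\frac1n\sum_i\kappa_i(z)\otimes\kappa_i(z)$. By (6) and (9),

$$\operatorname{tr}A\le Cs^{-36-m},\qquad\|A\|_{\rm op}\le(1-2s)(1+n^{-2})+\tilde O(n^{-1/4})\le1-s.$$

Lemma B.1 and (8) then give

$$\log\|R_z\|_{L^2}^2\le Cs^{-1}\big(s^{-36-m}+\|\Gamma(z)\|^2\big).$$

For every $z$, (3) and (10) give the cruder bound

$$\log\|R_z\|_{L^2}^2\le\sum_i\log\|1+\kappa_i(z)\|^2\le n^C(1+|z|^2).$$

The vector $\Gamma(Z)$ is Gaussian, and $\mathbb E\|\Gamma(Z)\|^2\le\sum_t\alpha_t\|k_t\|^2$. Hence the fourth moment of $\log\|R_Z\|_{L^2}^2$ is at most $Cs^{-4(37+m)}$.

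Given $Z=z$, Markov's inequality bounds the probability that $R_z(u)>e^x\|R_z\|_{L^2}^2$ by $e^{-x}$. Using this and convexity of $x\mapsto x\log_+^4x$, we obtain

$$\mathbb E\log_+^4R(u)\le\mathbb E\log_+^4R_Z(u)\le Cs^{-4(37+m)}.$$

This proves the second bound in (a).

Since $\int(R-1)_+\,d\gamma^{\otimes n}=\tau$, we have $\mathbb P(R(u)>1+\sqrt\tau)\le2\sqrt\tau$. By Cauchy–Schwarz,

$$\mathbb E\log_+^2R(u)\le\tau+\big(2\sqrt\tau\;\mathbb E\log_+^4R(u)\big)^{1/2}=\tilde O(n^{-1/800})\le s^2.$$

**Step 6: proofs of (b) and (c).** Apart from the wide types and at most $3sn$ standard Gaussian neurons, every $v_i$ is at most $2s^2$. Thus (5) and (10) give

$$\mathbb E\sum_iv_i\big(1+|\mu_i(Z)|^2\big)\le Csn.\tag{12}$$

Together with (10) and $\mathbb E\sum_j|\Delta_j(Z)|^2=\tilde O(n^{7/20})$, this proves (b).

For (c), the assumptions imply $|\phi(x)|\le C(1+|x|^2)$. Set $\lambda_\phi(z)=\langle\Gamma(z),\phi\rangle$, whose second moment is bounded by (9). The Gaussian Poincaré inequality and (12) bound the expected conditional variance of $n^{-1/2}\sum_i\phi(u_i)$ by $Cs$. By (8), its conditional mean is within $\tilde O(n^{-1/10})$ of $\lambda_\phi(Z)$ when $Z$ is good. The remaining event contributes $O(1/n)$. ∎

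## D. Exactness at Every Depth

Write $\mathsf Sq_l$ for a block law $q_l$ with its rows shuffled, and $p_l$ for the prior of that block.

**Lemma D.1.** *If the blocks are independent under $q$, then $\mathrm{KL}(q^G\|p)\le\sum_l\mathrm{KL}(\mathsf Sq_l\|p_l)$. Consequently,*

$$\mathcal L^G(q)\ge\mathcal J(q):=\mathbb E_q\log\Lambda(F)-\sum_l\mathrm{KL}(\mathsf Sq_l\|p_l).$$

*Proof.* Let $B_l'$ be block $l$ after a uniform $(\tau_l)_l\in G$ is applied, and let $\tau_0$ be the identity. The pair $(B_l,\tau_l)$ is independent of $(B'_{<l},\tau_{l-1})$. Given the latter, $B_l'$ has law $\mathsf Sq_l$ with its incoming coordinates permuted by $\tau_{l-1}$. This permutation preserves $p_l$. The chain rule and convexity of KL give the first claim. The second follows because $F$ is $G$-invariant. ∎

*Proof of Theorem 4.1, parts 1 and 2.* Let $n^{-c_1/(N+d_L)}\le s\le1/10$. Constants below do not depend on $s$.

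**Step 1: a Gaussian substitute for the prior.** We construct a Gaussian $q^0$ with independent blocks, together with deterministic matrices $\bar H_l$. Start with $\bar H_0=H_0$.

Given $\bar H_{l-1}$, let the columns of $U$ be an orthonormal basis of its column space. Write the rows of $W_l$ as $w_i=U\tilde w_i+w_i^\perp$. Take the $w_i^\perp$ to be independent standard Gaussians on the orthogonal complement. Put $u_i=\tilde w_i$, or $u_i=(\tilde w_i,a_i)$ in the last block. Independently of the $w_i^\perp$, draw $u$ from Proposition 4.3 with $d_l$ neurons and $m\le N+d_L$. Then set

$$\bar H_l=[\sigma(\mathbb E[W_l]\bar H_{l-1})].$$

For the output bias, take $b=\sqrt{1-s^2}\,b'+s\zeta$ with fresh independent standard Gaussians $b',\zeta$. Append $b'$ to the last latent vector.

The density ratio $\mathsf Sq^0_l/p_l$ is the function $R$ of Proposition 4.3. Part (a), Lemma D.1 and Pinsker's inequality give

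$$\mathrm{KL}(\mathsf Sq_l^0\|p_l)\le s,\qquad\mathrm{TV}((q^0)^G,p)\le C\sqrt s.\tag{13}$$

Unmarked expectations below are under $q^0$ and its latents.

**Step 2: the outputs are nearly linear in the last latent.** By part (b), every deterministic matrix $D$ satisfies $\mathbb E|W_lD|^2\le Cd_l|D|^2$. Also,

$$\mathbb E|(W_l-\mathbb EW_l)\bar H_{l-1}|^2\le Csd_l|\bar H_{l-1}|^2.$$

Since $\sigma$ is Lipschitz and $W_l$ is independent of $H_{l-1}$, induction yields

$$|\bar H_l|\le C,\qquad\mathbb E|H_l-\bar H_l|^2\le Cs.\tag{14}$$

Put $d=d_{L-1}$ and $\bar F=d^{-1/2}\sum_ia_i\sigma(w_i^\top\bar H_{L-2})+b\mathbf 1^\top$. Each entry of $a_i\sigma(w_i^\top\bar H_{L-2})$ is a function of $u_i$ with $\gamma$-mean zero and gradient at most $C(1+|u_i|)$. Apply part (c) to each entry, and replace $b$ by $\sqrt{1-s^2}\,b'$. This produces a linear function $\hat F$ of the last latent with

$$\mathbb E|\hat F|^2\le C,\qquad\mathbb E|\bar F-\hat F|^2\le Cs.$$

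To compare $F$ with $\bar F$, condition on $H_{L-2}$ and put $\rho=2\operatorname{Lip}(\sigma)|H_{L-2}-\bar H_{L-2}|$. If $\rho=0$, they agree. Otherwise, an entry of $(F-\bar F)/\rho$ has the form

$$T=d^{-1/2}\sum_ia_{io}f(w_i),\qquad|f(w)|\le|w\cdot v|,\quad|v|\le\tfrac12.$$

Under the prior of the last block, Jensen's inequality gives

$$\mathbb E_pe^{\pm T}=\big(\mathbb E_pe^{f(w_1)^2/2d}\big)^d\le\mathbb E_pe^{f(w_1)^2/2}\le\sqrt{4/3}.$$

Distinguishing whether $R\le e^{|T|/2}$ shows that $RT^2\le8e^{|T|}+4R\log_+^2R$. Since $T$ is symmetric in the rows, integrating this against the prior and using (a) gives $\mathbb E[T^2\mid H_{L-2}]\le C$. With (14), we conclude that $\mathbb E|F-\hat F|^2\le Cs$.

Condition (2) and Cauchy–Schwarz now imply

$$\mathbb E|\log\Lambda(F)-\log\Lambda(\hat F)|\le C\sqrt s.\tag{15}$$

Because $\Lambda$ is bounded and $F$ is invariant, (13) and (15) give $|\mathcal E-\mathbb E\Lambda(\hat F)|\le C\sqrt s$. Jensen's inequality gives $\mathbb E\Lambda(\hat F)\ge c$. Hence

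$$\log\mathbb E\Lambda(\hat F)\ge\log\mathcal E-C\sqrt s.\tag{16}$$

**Step 3: conditioning on the data.** Let $0<\Lambda'\le\Lambda$ satisfy

$$\mathcal E':=\mathbb E\Lambda'(\hat F)\ge e^{-\eta}\,\mathbb E\Lambda(\hat F)$$

for some $\eta\in[0,1]$. Define $q$ by reweighting the last latent by $\Lambda'(\hat F)/\mathcal E'$. This factor is at most $C$.

For the last block, data processing and (a) give

$$\mathrm{KL}(\mathsf Sq_{L-1}\|p_{L-1})=\mathrm{KL}(\mathsf Sq_{L-1}\|\mathsf Sq^0_{L-1})+\mathbb E_q\log R\le\mathbb E_q\log\frac{\Lambda'(\hat F)}{\mathcal E'}+Cs.$$

The other blocks are unchanged. Using (13), $\Lambda'\le\Lambda$, (15) and (16),

$$\mathcal J(q)\ge\log\mathcal E'+\mathbb E_q\log\frac{\Lambda(F)}{\Lambda(\hat F)}-Cs\ge\log\mathcal E-\eta-C\sqrt s.\tag{17}$$

**Step 4: choosing $\Lambda'$.** If $\Lambda$ is log-quadratic, take $\Lambda'=\Lambda$ and $\eta=0$. The reweighted latent is Gaussian, so $q\in\mathcal F_1$. Taking $s=n^{-c_1/(N+d_L)}$ in (17) and applying Lemma D.1 proves part 1 with $c_0=c_1/2$.

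For general $\Lambda$, fix a radius $r$ and a tolerance $\epsilon\in(0,1)$. Choose a continuous cutoff $0\le\chi\le1$ that equals one on $|F|\le r$ and vanishes on $|F|\ge r+1$. Convolve $\chi\Lambda$ with a Gaussian of small variance $v$, and replace the convolution integral by a sufficiently fine Riemann sum $\Lambda''$.

The function $\Lambda''$ is a finite positive combination of Gaussian densities, uniformly as close to $\chi\Lambda$ as we wish. We can therefore ensure that

$$\Lambda''\ge(1-\epsilon)\Lambda\ \text{ on }|F|\le r,\qquad\Lambda''\le(1+\epsilon)\Lambda\ \text{ on }|F|\le r+2.$$

Outside the larger ball,

$$\Lambda''(F)\le C_r\,v^{-Nd_L/2}e^{-(|F|-r-1)^2/2v}.$$

Condition (2) gives $\Lambda(F)\ge ce^{-C|F|^2}$, so this bound is at most $\Lambda(F)$ when $v$ is small.

Take $\Lambda'=\Lambda''/(1+\epsilon)$. Since $\mathbb E|\hat F|^2\le C$ and $\mathbb E\Lambda(\hat F)\ge c$, we reach any prescribed $\eta\in(0,1]$ by choosing $r$ large and $\epsilon$ small, independently of $s$ and the widths. If $\Lambda'$ has $M$ terms, then $q\in\mathcal F_M$. Equation (17) proves part 2. ∎

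**Remark.** For $L=2$ we may take $U=I$ and $m=d_0+1+d_L$. The exponent in part 1 then becomes $c_0/m$, independent of $N$. The covariance is a diagonal matrix plus a matrix of rank at most $n^{1/1000}+d_L$.

## E. When One Gaussian Suffices

*Proof of Theorem 4.1, part 3.* If $\Lambda$ is log-quadratic on $\mathcal S$, compose it with the orthogonal projection onto $\mathcal S$. This leaves the posterior unchanged, and part 1 applies.

Conversely, suppose that Gaussians $q_n$ satisfy $\mathrm{KL}(q_n^G\|p_{\mathcal D})\to0$ along a subsequence. Write $u_i=(w_i,a_i)$ and $\Phi(w,a)=a\,\sigma(w^\top H_0)$, and set

$$S_n(\phi)=n^{-1/2}\sum_i\big(\phi(u_i)-\mathbb E_\gamma\phi\big),\qquad\text{so that}\quad F=S_n(\Phi)+b\mathbf 1^\top.$$

Under the prior, the central limit theorem gives finite-dimensional convergence of $(S_n,b)$ to $(S_\infty,b)$. Here $S_\infty$ is a centered Gaussian process on $L^2(\gamma)$ with covariance $\operatorname{Cov}_\gamma$, independent of $b$. Call this limit law $\mathbb P$. The Gaussian matrix $F_\infty=S_\infty(\Phi)+b\mathbf 1^\top$ has support $\mathcal S$.

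Since $\Lambda$ is bounded and continuous, the limit under the posterior is $\mathbb P^*\propto\Lambda(F_\infty)\mathbb P$. These statistics are invariant, so Pinsker's inequality gives the same limit under $q_n$.

**Step 1: the covariance has no large eigenvalue.** Let $\Sigma$ be the covariance of $u$ under $q_n$. The function $\phi_0(x)=|x|^2$ is uncorrelated with $\Phi$, which is odd in $a$. Hence $S_\infty(\phi_0)$ is independent of $F_\infty$ under $\mathbb P$, and remains Gaussian under $\mathbb P^*$.

Under $q_n$, diagonalization writes $S_n(\phi_0)$ as a constant plus $\sum_j(\lambda_j\zeta_j^2+\beta_j\zeta_j)$. The $\zeta_j$ are independent standard Gaussians, and the $\lambda_j$ are the eigenvalues of $\Sigma/\sqrt n$. Its variance and fourth cumulant are

$$\sum_j(2\lambda_j^2+\beta_j^2)\qquad\text{and}\qquad48\sum_j(\lambda_j^4+\lambda_j^2\beta_j^2).$$

By (T3), moments converge. The variance is therefore bounded, and the fourth cumulant tends to zero. Thus

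$$|\Sigma|=O(\sqrt n),\qquad\|\Sigma\|_{\rm op}=o(\sqrt n).\tag{18}$$

**Step 2: smooth statistics have Gaussian limits.** Fix $\phi\in C_c^\infty$ and a vector $t$. Write $\omega\sim q_n$ as an affine function of a standard Gaussian $\zeta$, and regard $\Psi=S_n(\phi)+t\cdot b$ as a function of $\zeta$.

Its Hessian has the form $Q^\top DQ$, where $QQ^\top=\Sigma$ and $D$ is block diagonal with $\|D\|_{\rm op}=O(n^{-1/2})$. By (18), uniformly in $\zeta$,

$$\|\nabla^2\Psi\|_{\rm op}=o(1),\qquad|\nabla^2\Psi|=O(1).$$

Two applications of the Poincaré inequality give

$$\operatorname{Var}(\Psi-\zeta\cdot\mathbb E\nabla\Psi)\le\mathbb E|\nabla\Psi-\mathbb E\nabla\Psi|^2=O(1).$$

Since $\Psi$ is tight, so are the Gaussian variables $\mathbb E\Psi+\zeta\cdot\mathbb E\nabla\Psi$. Hence $|\mathbb E\nabla\Psi|$ and $\mathbb E|\nabla\Psi|^2$ are bounded. The function $|\nabla\Psi|$ has Lipschitz constant $o(1)$, so Gaussian concentration bounds its fourth moment too.

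Pass to a subsequence along which $\operatorname{Var}\Psi$ converges. If the limit is zero, the limit law of $\Psi$ is a point mass. Otherwise it is Gaussian by (T2). In either case, $S_\infty(\phi)+t\cdot b$ is a possibly degenerate Gaussian under $\mathbb P^*$.

**Step 3: conclusion.** The space $C_c^\infty$ is dense in $L^2(\gamma)$, and $d\mathbb P^*/d\mathbb P$ is bounded. The conclusion of Step 2 therefore extends to every $\phi\in L^2(\gamma)$. In particular, $F_\infty$ is Gaussian under $\mathbb P^*$.

Its laws under $\mathbb P^*$ and $\mathbb P$ are equivalent, so both are nondegenerate Gaussians on $\mathcal S$. Their density ratio is proportional to $\Lambda$, which is consequently log-quadratic on $\mathcal S$. ∎

## F. The Permanent Bound

*Proof of Theorem 4.4.* Fix a block and drop its index. Each $R(\cdot\mid z)$ is symmetric in the rows, and the $Z^{(k)}$ are exchangeable. Therefore

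$$\mathbb E\log\Big(\frac1K\sum_kR(B\mid Z^{(k)})\Big)=\mathbb E\,\mathrm{KL}\Big(\frac1K\sum_k\mathsf Sq(\cdot\mid Z^{(k)})\,\Big\|\,p\Big)\ge\mathrm{KL}(\mathsf Sq\|p),$$

where the last step is convexity. By Lemma D.1, $\mathcal J^K(q)\le\mathcal J(q)\le\mathcal L^G(q)$.

For the second claim, take the $q$ of (17), with fixed $s$ and $\eta$ satisfying $\eta+C\sqrt s\le\varepsilon/2$. Its number of components is independent of the widths, and equals one in the log-quadratic case. For a given block, put

$$\bar R=\mathsf Sq/p,\qquad\iota=\log\frac{R(B\mid Z^{(1)})}{\bar R(B)}.$$

We have $\iota_+\le\log_+R(B\mid Z^{(1)})+\log_-\bar R(B)$. The second term has second moment $\int\bar R\log_-^2\bar R\,dp\le1$.

Under $q^0$, the second moment of the first term is bounded independently of the widths. This follows from Proposition 4.3(a), together with the fact that the logarithm of the output-bias factor is a fixed quadratic in $(b,b')$. Reweighting multiplies this bound by at most $C$. Hence $\mathbb E_q\iota_+^2\le C_s$, with $C_s$ independent of the widths.

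Jensen's inequality over $Z^{(2)},\dots,Z^{(K)}$ now gives, for $K\ge e^2$,

$$\mathbb E\log\Big(\frac1K\sum_kR(B\mid Z^{(k)})\Big)-\mathrm{KL}(\mathsf Sq\|p)\le\mathbb E_q\log\Big(1+\frac{e^\iota}K\Big)\le K^{-1/2}+\frac{4C_s}{\log K}.$$

The last step splits according to whether $\iota\le\frac12\log K$. Choose $K$ so that the sum of these errors over the $L-1$ blocks is at most $\varepsilon/2$. Then $\mathcal J^K(q)\ge\mathcal J(q)-\varepsilon/2\ge\log\mathcal E-\varepsilon$. ∎
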